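\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\renewcommand\epsilon\varepsilon
\renewcommand\geq\geqslant
\renewcommand\leq\leqslant
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tbar}{\overline{\mathcal{T}}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\vol}{\mathrm{vol}}

\numberwithin{equation}{section}
\newtheorem{The}[equation]{Theorem}
\newtheorem{Lem}[equation]{Lemma}
\newtheorem{Pro}[equation]{Proposition}
\newtheorem{Def}[equation]{Definition}
\newtheorem{Rem}[equation]{Remark}

\title{Brenier contractions are optimal for all convex costs of the distance, up to a factor exponential in the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

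\begin{abstract}
We show that a $1$-Lipschitz Brenier map of $\RR^n$ is nearly optimal for all convex costs of the distance at once: it suffices to divide the distances by a factor $O(81^n)$. We construct examples showing that an exponential factor is necessary, even for $W_\infty$ alone, and that no other transfer plan can serve all costs with a subexponential factor. For the weak transport cost and powers $p>2$, no finite factor exists, even in the plane.
\end{abstract}
key words: Monge-Kantorovich problem; Weak transport costs; Hopf-Lax formula; Proximal maps; Snowflake embeddings

\section{Introduction}
\subsection{Optimal transfer plans and the cost function}

We work in $\RR^n$ with the Euclidean norm $|\cdot|$, and $\cP_p(\RR^n)$ is the set of probability measures with a finite moment of order $p$. A \emph{cost function} is a convex function $\theta:\RR^+\to\RR^+$ with $\theta(0)=0$. For $\mu,\nu\in\cP_1(\RR^n)$, the classical transport cost and the weak transport cost of \cite{GRST} are
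\[
\cT_\theta(\mu,\nu)=\inf\E\,\theta(|X-Y|),\qquad
\tbar_\theta(\nu|\mu)=\inf\E\,\theta\big(|X-\E(Y|X)|\big),
\]
where $X$ has law $\mu$ and $Y$ has law $\nu$. When $\theta(r)=r^p$ we write $\cT_p=W_p^p$ and $\tbar_p$. The distance $W_\infty$ is the least possible value of $\|X-Y\|_\infty$.

On the line, a single plan is optimal for all cost functions. This is classical for $\cT$, and for $\tbar$ it is a theorem of Gozlan, Roberto, Samson, Shu and Tetali \cite{GRSST} (see also \cite{ACJ,BBP2}). In particular both costs are additive in $\theta$.

Shu \cite{Shu} found a condition under which the classical plan remains independent of the cost in $\RR^n$. Let $\mu,\nu$ be absolutely continuous, let $\nu$ have convex support, and write the Brenier map from $\nu$ to $\mu$ as $\id+\nabla f$. The function $f$ has \emph{Property $\mathcal F$} if it is convex and $\nabla f$ is almost everywhere an eigenvector of $\mathrm{Hess}f$. According to \cite[Section 3]{Shu}, if $f$ is strictly convex, has Property $\mathcal F$ and meets a smoothness assumption (SA), then the Brenier map is optimal for every cost function, and $\tbar_\theta=\cT_\theta$ whenever these are finite.

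The eigenvector condition is automatic on the line and very restrictive in higher dimension. Convexity of $f$, on the other hand, has a simple meaning. Call $T:\RR^n\to\RR^n$ a \emph{Brenier contraction} if it is $1$-Lipschitz and is the gradient of a convex function. By a theorem of Moreau \cite{Mor}, these are exactly the maps that send $x$ to the minimizer in the Hopf-Lax formula
\[
Qf(x)=\inf_y\Big\{f(y)+\tfrac12|x-y|^2\Big\}
\]
for some closed proper convex function $f$. Equivalently,
\begin{equation}\label{prox}
y=T(x)\iff x-y\in\partial f(y).
\end{equation}
Gozlan and Juillet \cite[Theorem 2.1]{GJ} proved that $\mu,\nu\in\cP_2(\RR^n)$ satisfy $\tbar_2(\nu|\mu)=\cT_2(\mu,\nu)$ if and only if $\nu=T\#\mu$ for a Brenier contraction $T$ (see also \cite{BBP1}).

\subsection{Presentation of the results}

We ask what remains of Shu's theorem when Property $\mathcal F$ is weakened to convexity.
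\begin{itemize}
\item How far from optimal can a Brenier contraction be for another cost?
\item Are the weak and the classical costs still comparable?
\end{itemize}
To measure the loss, we say that a coupling $\pi$ of $\mu$ and $\nu$ is \emph{$K$-optimal for $\theta$} if
\[
\int\theta\Big(\frac{|x-y|}{K}\Big)\,d\pi\leq\cT_\theta(\mu,\nu).
\]

In section 2 we prove that, for every $\mu\in\cP_1(\RR^n)$, every Brenier contraction $T$ is $K_n$-optimal between $\mu$ and $\nu=T\#\mu$ for all cost functions, with $K_n=O(81^n)$ (theorem \ref{upper}). No regularity is required of the measures. In particular,
\[
\|\id-T\|_{L^p(\mu)}\leq K_n\,W_p(\mu,\nu),\qquad 1\leq p\leq\infty.
\]

In section 3 we show that the exponential growth is necessary. For large $n$ we construct a Brenier contraction and a finitely supported $\mu$ with
\[
W_\infty(\mu,\nu)\leq1,\qquad\|\id-T\|_{L^\infty(\mu)}\geq e^{cn},
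\]
where $c>0$ is an absolute constant (theorem \ref{lowerinf}). In a second example, no coupling at all is $2^{n/2-4}$-optimal for two given costs (theorem \ref{lowerplan}). The best factor is therefore $e^{\Theta(n)}$, whether one uses the Brenier map or allows any plan. We do not determine the base of the exponential.

In section 4 we answer the second question in the negative. For each $p>2$, the ratio $\cT_p/\tbar_p$ is unbounded over pairs linked by a Brenier contraction of the plane. We also give smooth versions of all the examples, with a large finite exponent in place of $\infty$. Section 5 contains some applications.

\medskip
The $L^\infty$ estimates of Bouchitt\'e, Jimenez and Rajesh \cite{BJR} and of Jylh\"a and Rajala \cite{JR} also control the largest displacement of an optimal plan. They do so through a nonlinear function of the cost, which depends on lower bounds for the mass of small balls. Our bound is linear and depends on $n$ only.

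The proofs study iterations of $T$ that are perturbed at each step. Unperturbed iterations are self-contracted, and their length is controlled by the mean width method of Manselli and Pucci \cite{MP}, extended to discrete curves by Daniilidis, David, Durand-Cartagena and Lemenant \cite{DDDL}. For the worst ratio of length to diameter, \cite{GBR} gives the bounds $\Omega(\sqrt n)$ and $e^{O(n\log n)}$. We also recall an informal announcement by Bubeck of unpublished work with Angel, Merch\'an and Nazarov, with bounds of order $2^{n/2}$ and $4^n$. We claim no novelty for these two length bounds. They enter lemma \ref{sumjumps} and the proof of theorem \ref{lowerplan}, where we prove what we need. The new ingredients are the upper and lower bounds for $W_\infty$ and the passage to all convex costs.

\section{Near optimality of Brenier contractions}

We set
\[
A_n=400\,n\,e^{3n},\qquad B_n=e\,(n+1)^{3/2}4^n,\qquad K_n=2B_n(A_n+1).
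\]
Since $4e^3<81$, we have $K_n=O(81^n)$.

\begin{The}\label{upper}
Let $T$ be a Brenier contraction of $\RR^n$, $\mu\in\cP_1(\RR^n)$ and $\nu=T\#\mu$. For every cost function $\theta$,
\begin{equation}\label{main}
\int\theta\Big(\frac{|x-T(x)|}{K_n}\Big)\,d\mu\leq\cT_\theta(\mu,\nu).
\end{equation}
In particular, $\|\id-T\|_{L^p(\mu)}\leq K_nW_p(\mu,\nu)$ for $1\leq p\leq\infty$.
\end{The}

In this section, $f$ is a function related to $T$ by \eqref{prox}. The following notion describes what one sees by following a competing plan and the map $T$ in turn.

\begin{Def}
A chain is a sequence $y_0,x_1,y_1,\dots,x_N,y_N$, with $N\geq1$, such that $y_k=T(x_k)$ for $k\geq1$. Its jumps and its displacements are, respectively,
\[
h_k=x_k-y_{k-1},\qquad v_k=x_k-y_k\in\partial f(y_k).
\]
The chain is closed if $y_N=y_0$.
\end{Def}

We bound the displacements by the jumps, first in $\ell^\infty$ and then in $\ell^1$.

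\subsection{Chains with bounded jumps}

\begin{Lem}\label{supjumps}
Let $\lambda>0$. If a chain satisfies $f(y_0)\leq f(y_N)$ and $|h_k|\leq\lambda$ for all $k$, then $|v_N|\leq A_n\lambda$.
\end{Lem}

\begin{proof}
After replacing $f$ by $\lambda^{-2}(f(y_N+\lambda\,\cdot)-f(y_N))$, we may assume that $\lambda=1$, $y_N=0$ and $f(0)=0$. We read the chain backwards and put $z_j=y_{N-j}$, $p_j=v_{N-j}$, $q_j=h_{N-j}$. Then $z_0=0$, $f(z_N)\leq0$ and, for $0\leq j<N$,
\[
z_{j+1}=z_j+p_j-q_j,\qquad p_j\in\partial f(z_j),\qquad|q_j|\leq1.
\]
Let $G=|p_0|$. We may assume that $G>2+5n/2$.

{\bf Step 1.} \textit{The slope seen from the origin decreases slowly.}

Put $r_j=|z_j|$, $\xi_j=z_j/r_j$ and $\sigma_j=f(z_j)/r_j$, with $\sigma_j=0$ if $z_j=0$. We have $r_1\geq G-1$ and $f(z_1)\geq\langle p_0,z_1\rangle\geq r_1^2-r_1$, so that $\sigma_1\geq G-2>2$. Since $\sigma_N\leq0$, there is a first index $J\geq2$ with $\sigma_J<2$.

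For $1\leq j<J$, put $a_j=p_j-\sigma_j\xi_j$. The subgradient inequality at $z_j$ reads
\begin{equation}\label{subgrad}
f(z)\geq\sigma_j\langle\xi_j,z\rangle+\langle a_j,z-z_j\rangle,\qquad z\in\RR^n.
\end{equation}
The choice $z=0$ gives $\langle a_j,\xi_j\rangle\geq0$. Hence
\[
R_j:=\langle\xi_j,z_{j+1}\rangle\geq r_j+\sigma_j-1.
\]
It follows that $1\leq r_1<r_2<\dots<r_J$ and that $R_j\geq\sigma_j$. The vectors $z_{j+1}$ and $a_j-q_j$ have the same component orthogonal to $\xi_j$, so
\[
r_{j+1}\leq R_j+\frac{|a_j-q_j|^2}{2R_j}.
\]
Now \eqref{subgrad} at $z=z_{j+1}$ yields
\begin{align*}
f(z_{j+1})&\geq\sigma_jR_j+\langle a_j,a_j-q_j\rangle\\
&\geq\sigma_jr_{j+1}-\tfrac12|a_j-q_j|^2+\langle a_j,a_j-q_j\rangle
=\sigma_jr_{j+1}+\tfrac12\big(|a_j|^2-|q_j|^2\big).
\end{align*}
We conclude that, for $1\leq j<J$,
\begin{equation}\label{slow}
\sigma_{j+1}\geq\sigma_j-\tfrac12,\qquad\text{and}\qquad\sigma_{j+1}<\sigma_j\ \Rightarrow\ |a_j|<1.
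\end{equation}

{\bf Step 2.} \textit{Different slopes occur in different directions.}

Let $I=[\log(5n/2),\log(G-2)]$. For $t\in I$, let $j(t)$ be the first $j\geq1$ such that $\sigma_{j+1}<e^t$. The function $j(\cdot)$ is non-increasing and $j(t)<J$. By \eqref{slow},
\[
e^t\leq\sigma_{j(t)}<e^t+\tfrac12,\qquad|a_{j(t)}|<1.
\]
Take $s\leq t$ in $I$, and put $i=j(t)$ and $k=j(s)$. Then $r_i\leq r_k$, and \eqref{subgrad} with index $i$ and $z=z_k$ gives $\sigma_k\geq\sigma_i\langle\xi_i,\xi_k\rangle-2$. Thus $\langle\xi_i,\xi_k\rangle\leq(e^s+5/2)e^{-t}$. Since $e^s\geq5n/2$, we obtain
\begin{equation}\label{gram}
\Gamma(s,t):=\langle\xi_{j(s)},\xi_{j(t)}\rangle\leq\Big(1+\frac1n\Big)e^{-|s-t|},\qquad s,t\in I.
\end{equation}

{\bf Step 3.} \textit{Counting dimensions.}

We use the trace argument that is standard for spherical codes. Let $L$ be the length of $I$. The symmetric matrix $S=\int_I\xi_{j(t)}\otimes\xi_{j(t)}\,dt$ has trace $L$, so $\iint\Gamma^2=\mathrm{tr}(S^2)\geq L^2/n$. Also $\iint\Gamma=|\int_I\xi_{j(t)}\,dt|^2\geq0$. The function $x+x^2$ is non-positive on $[-1,0]$ and increasing on $\RR^+$. Therefore \eqref{gram} gives
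\[
\frac{L^2}{n}\leq\iint_{I\times I}(\Gamma+\Gamma^2)\leq L\Big[2\Big(1+\frac1n\Big)+\Big(1+\frac1n\Big)^2\Big].
\]
Hence $L\leq3n+5$, and $G\leq2+\frac{5n}{2}e^{3n+5}\leq A_n$.
\end{proof}

\subsection{Chains with summable jumps}

Let $U$ be uniformly distributed in the unit ball $\BB$ of $\RR^n$.

\begin{Lem}\label{cone}
Let $a_1,\dots,a_m$ be unit vectors with $\langle a_i,a_j\rangle\geq0$ for all $i,j$. Then $\E\big(\min_j\langle U,a_j\rangle\big)_+\geq1/B_n$.
\end{Lem}

\begin{proof}
Let $C$ be the convex cone generated by the $a_j$, let $C^*=\{u:\langle u,a_j\rangle\geq0\text{ for all }j\}$, and let $D=C^*\cap\BB$. By assumption $C\subset C^*$. Projecting onto $C$ writes any vector as $u'-u''$, where $u'\in C$ and $u''\in C^*$ are orthogonal. Thus $\BB\subset D-D$. The Rogers-Shephard inequality \cite{RS} states that $\vol(D-D)\leq\binom{2n}{n}\vol(D)$ for every convex body $D$. Hence $\vol(D)\geq4^{-n}\vol(\BB)$.

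Let $b$ be the point of least norm in the convex hull of the $a_j$. It is a convex combination of at most $n+1$ of them, with weights $t_i$, so $|b|^2\geq\sum t_i^2\geq1/(n+1)$. Moreover $\langle b,a_j\rangle\geq|b|^2$ for all $j$. The set
\[
\frac1{n+1}\,\frac b{|b|}+\frac n{n+1}D\subset\BB
\]
has volume at least $e^{-1}4^{-n}\vol(\BB)$, and $\min_j\langle\cdot,a_j\rangle\geq(n+1)^{-3/2}$ on it.
\end{proof}

The next lemma adapts the method of \cite{MP,DDDL}. The point is that the mean width of an orbit is a Lipschitz function of its starting point.

\begin{Lem}\label{sumjumps}
Every chain satisfies
\[
\sum_{k=1}^N|v_k|\leq B_n\Big(\sum_{k=1}^N|h_k|+N|y_0-T(y_0)|\Big).
\]
\end{Lem}

\begin{proof}
Put $\Phi_m(x)=\E\max_{0\leq j\leq m}\langle U,T^j(x)\rangle$. Since $T$ is $1$-Lipschitz and $\E U=0$, the function $\Phi_m$ is $1$-Lipschitz, $\Phi_0=0$, and $\Phi_m(x)\leq m|x-T(x)|$. We claim that, for $m\geq1$,
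\begin{equation}\label{width}
\Phi_m(x)-\Phi_{m-1}(T(x))\geq|x-T(x)|/B_n.
\end{equation}
We may assume that $T(x)\neq x$. Let $z_j=T^j(x)$. The sequence $f(z_j)$ is non-increasing, so for $1\leq j\leq k$,
\[
\langle z_{j-1}-z_j,z_k-z_j\rangle\leq f(z_k)-f(z_j)\leq0.
\]
This means that $|z_{j-1}-z_k|^2\geq|z_{j-1}-z_j|^2+|z_j-z_k|^2$. Consequently $|z_0-z_k|\geq|z_0-z_1|$ and $|z_0-z_k|\geq|z_j-z_k|$. The second inequality implies $\langle z_0-z_j,z_0-z_k\rangle\geq0$. The left side of \eqref{width} equals $\E(\min_{1\leq j\leq m}\langle U,z_0-z_j\rangle)_+$, so the claim follows from lemma \ref{cone}.

Applying \eqref{width} at $x_k=y_{k-1}+h_k$, we get
\[
|v_k|/B_n\leq|h_k|+\Phi_{N-k+1}(y_{k-1})-\Phi_{N-k}(y_k).
\]
Summing over $k$ proves the lemma.
\end{proof}

\subsection{Proof of theorem \ref{upper}}

We combine the two estimates by a stopping argument of rising sun type.

\begin{Pro}\label{closed}
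For every closed chain and every $\lambda\geq0$,
\[
\sum_{k=1}^N\big(|v_k|/K_n-\lambda\big)_+\leq\sum_{k=1}^N\big(|h_k|-\lambda\big)_+.
\]
\end{Pro}

\begin{proof}
By continuity we may take $\lambda>0$. Shift the indices cyclically so that $f(y_0)=\min_kf(y_k)$. The function $\max(f,f(y_0))$ lies above $f$ and agrees with it at every $y_k$, so it still has the subgradient $v_k$ at $y_k$. We replace $f$ by this function. The chain is unchanged, and now $T(y_0)=y_0$.

Define a second chain, starting from $y_0'=y_0$, as follows. Let $x_k'$ be the point nearest to $x_k$ in the closed ball of center $y_{k-1}'$ and radius $2\lambda$, and let $y_k'=T(x_k')$. Put $\delta_0=0$ and $\delta_k=|x_k-x_k'|$. Since $|y_{k-1}-y_{k-1}'|\leq\delta_{k-1}$,
\begin{equation}\label{queue}
\delta_k\leq\big(\delta_{k-1}+|h_k|-2\lambda\big)_+.
\end{equation}

Suppose that $k\geq1$ and $\delta_k=0$. Then $x_k'=x_k$ and $y_k'=y_k$. Lemma \ref{supjumps}, applied to the second chain stopped at $k$, gives $|v_k|\leq2A_n\lambda\leq K_n\lambda$. Such an index contributes nothing to the left side. Moreover, since $|y_k-T(y_k)|\leq|v_k|$,
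\begin{equation}\label{start}
|y_k-T(y_k)|\leq2A_n\lambda.
\end{equation}
This last inequality also holds for $k=0$.

Now let $I=\{a+1,\dots,b\}$ be a maximal interval of indices on which $\delta_k>0$, and put $E=\sum_{k\in I}(|h_k|-\lambda)_+$. Since $\delta_a=0$, \eqref{queue} gives
\[
0<\delta_b\leq\sum_{k\in I}(|h_k|-2\lambda)\leq E-\lambda(b-a).
\]
Thus $\lambda(b-a)\leq E$ and $\sum_{k\in I}|h_k|\leq2E$. By lemma \ref{sumjumps} and by \eqref{start} at $k=a$,
\[
\sum_{k\in I}|v_k|\leq B_n(2E+2A_nE)=K_nE.
\]
It remains to add these inequalities over all the intervals $I$.
\end{proof}

\begin{proof}[Proof of theorem \ref{upper}]
Consider first $\theta_\lambda(r)=(r-\lambda)_+$ and $\mu=\frac1N\sum_i\delta_{x_i}$, where repetitions are allowed. By Birkhoff's theorem, some optimal coupling matches $T(x_i)$ with $x_{\tau(i)}$ for a permutation $\tau$. Each cycle of $\tau$ gives a closed chain with jumps $x_{\tau(i)}-T(x_i)$. So \eqref{main} follows from proposition \ref{closed}.

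Such measures are dense in $(\cP_1(\RR^n),W_1)$. Since $\theta_\lambda$ and $T$ are Lipschitz, both sides of \eqref{main} are $W_1$-continuous in $\mu$. Hence \eqref{main} holds for $\theta_\lambda$ and every $\mu$.

A general cost function can be written as $\theta=\int\theta_\lambda\,\rho(d\lambda)$ with a non-negative measure $\rho$ on $[0,\infty)$. As $\int\cT_{\theta_\lambda}\,\rho(d\lambda)\leq\cT_\theta$, we obtain \eqref{main}. For the last assertion take $\theta(r)=r^p$ or, if $p=\infty$ and $W_\infty(\mu,\nu)$ is finite, take $\theta_\lambda$ with $\lambda=W_\infty(\mu,\nu)$.
\end{proof}

\begin{Rem}
Both properties of $T$ are needed, already in the plane. A rotation of the uniform measure on a disc shows that being $1$-Lipschitz is not enough. Next, let $y_0,\dots,y_R$ be equally spaced on an arc of the unit circle of length $2\pi-\epsilon$. Let $\mu$ be uniform on $y_0,\dots,y_{R-1}$ and $\nu$ uniform on $y_1,\dots,y_R$. Then $W_1\leq\epsilon/R$ and $\cT_2=O(R^{-2})$. A matching that is optimal for $\cT_2$ moves points by $O(R^{-1/2})$, so it cannot cross the gap when $R$ is large. Its mean displacement is then at least $(2\pi-\epsilon-o(1))/R$.
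\end{Rem}

\section{Lower bounds in $n$ dimensions}

In this section we prove the following two theorems.

\begin{The}\label{lowerinf}
There is an absolute constant $c>0$ with the following property. For every sufficiently large $n$, there are a Brenier contraction $T$ of $\RR^n$ and a finitely supported probability measure $\mu$ such that
\[
W_\infty(\mu,T\#\mu)\leq1\qquad\text{and}\qquad\|\id-T\|_{L^\infty(\mu)}\geq e^{cn}.
\]
\end{The}

\begin{The}\label{lowerplan}
Let $n\geq3$ and $K=2^{n/2-4}$. There are a Brenier contraction $T$ of $\RR^n$, a finitely supported probability measure $\mu$ and cost functions $\alpha,\beta$ such that, with $\nu=T\#\mu$,
\[
\cT_{(\alpha+\beta)(\cdot/K)}(\mu,\nu)>\cT_\alpha(\mu,\nu)+\cT_\beta(\mu,\nu).
\]
In particular, no coupling of $\mu$ and $\nu$ is $K$-optimal for both $\alpha$ and $\beta$.
\end{The}

\subsection{Convex functions along a polygonal line}

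Both examples use a form of Rockafellar's construction of a convex function from cyclically monotone data \cite[Theorem 24.8]{Roc}.

\begin{Lem}\label{interp}
Let $z_0,\dots,z_N,p_1,\dots,p_N\in\RR^n$ and $D_k=z_k-z_{k-1}$. Assume that, for all $1\leq k<j\leq N$,
\begin{equation}\label{cond}
\langle p_j-p_k,D_k\rangle\geq0\qquad\text{and}\qquad\sum_{k<i\leq j}\langle p_i-p_k,D_i\rangle\geq0.
\end{equation}
Then there is a function $f$, the maximum of $N$ affine functions, such that $p_k\in\partial f(y)$ for every $k$ and every $y\in[z_{k-1},z_k]$.
\end{Lem}

\begin{proof}
Put $F_j=\sum_{1\leq i\leq j}\langle p_i,D_i\rangle$, $L_k(y)=F_k+\langle p_k,y-z_k\rangle$ and $f=\max_kL_k$. For $j>k$, the difference $F_j-L_k(z_j)$ is the sum in \eqref{cond}. For $j\leq k$, it equals $\sum_{j<i\leq k}\langle p_k-p_i,D_i\rangle$. So it is always non-negative, and it vanishes for $j\in\{k-1,k\}$. Hence $f=L_k$ at $z_{k-1}$ and $z_k$. Since $f$ is convex and $f\geq L_k$, equality holds on the whole segment.
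\end{proof}

\subsection{A long walk in logarithmic dimension}

A walk with orthonormal steps satisfies $|w_k|^2=k$ and $\langle w_j,w_k\rangle=k$ for $k\leq j$, but it uses one dimension for each step. We need a similar walk, with smaller scalar products, in logarithmic dimension.

We use Assouad's embedding theorem \cite{Ass} for the line with the distance $|s-t|^{1/2}$. After rescaling, it provides integers $n_0\geq1$, $\Lambda\geq3$ and a map $\gamma:\RR\to\RR^{n_0}$ such that $\gamma(0)=0$ and
\begin{equation}\label{assouad}
3|s-t|\leq|\gamma(s)-\gamma(t)|^2\leq\Lambda|s-t|,\qquad s,t\in\RR.
\end{equation}
The snowflake curve plays a role similar to that of the arc in Whitney's example \cite{Whi}: the norm increases along it although the steps are almost tangent to spheres. We fix $M=8\Lambda$, an absolute constant.

\begin{Lem}\label{walk}
For every integer $s\geq0$, there are an integer $N\geq M(1+1/M)^s$ and vectors $w_M,\dots,w_N\in\RR^{1+sn_0}$ such that
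\begin{enumerate}
\item[(i)] $|w_k|^2=k$ for $M\leq k\leq N$;
\item[(ii)] $\langle w_j,w_k\rangle\leq k^2/j$ for $M\leq k\leq j\leq N$;
\item[(iii)] $\langle w_k-w_{k-1},w_k\rangle<3\Lambda$ for $M<k\leq N$.
\end{enumerate}
\end{Lem}

\begin{proof}
For $s=0$, take $N=M$ and $w_M=\sqrt M$. Suppose that $w_M,\dots,w_m$ have been constructed in a space $E$, which we view as a subspace of $E\times\RR^{n_0}$. Let $m'=m+\lfloor m/(2\Lambda)\rfloor$, so that $m'\geq(1+1/M)m$. For $0\leq i\leq m'-m$, define
\[
w_{m+i}=(t_iw_m,\gamma(i)),\qquad t_i=\Big(\frac{m+i-|\gamma(i)|^2}{m}\Big)^{1/2}.
\]
Since $|\gamma(i)|^2\leq m/2$, we have $t_i\geq1/\sqrt2$. Also $t_0=1$, so $w_m$ is unchanged. Item (i) is immediate.

If $m\leq k\leq j\leq m'$, then \eqref{assouad} gives
\[
\langle w_j,w_k\rangle=\tfrac12\big(j+k-|w_j-w_k|^2\big)\leq2k-j\leq k^2/j.
\]
For $k=m$ this says that $t_{j-m}\leq m/j$. If $k<m\leq j$, we deduce that
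\[
\langle w_j,w_k\rangle=t_{j-m}\langle w_m,w_k\rangle\leq t_{j-m}\,k^2/m\leq k^2/j.
\]
This proves (ii).

Finally, for $1\leq i\leq m'-m$,
\[
m|t_i^2-t_{i-1}^2|\leq1+|\gamma(i)-\gamma(i-1)|\big(|\gamma(i)|+|\gamma(i-1)|\big)\leq1+\sqrt{2\Lambda m}.
\]
As $t_i+t_{i-1}\geq\sqrt2$, we get $\sqrt m\,|t_i-t_{i-1}|\leq2\sqrt\Lambda$. Hence $|w_k-w_{k-1}|^2\leq5\Lambda$ for $m<k\leq m'$. Item (iii) follows from the identity $2\langle w_k-w_{k-1},w_k\rangle=1+|w_k-w_{k-1}|^2$.
\end{proof}

Item (ii) says that the directions of two vectors of the walk have scalar product at most $e^{-|t-t'|}$, where $t,t'$ are the logarithms of their norms. This is the configuration that appeared in \eqref{gram}.

\subsection{Proof of theorem \ref{lowerinf}}

\begin{proof}
Let $s=\lfloor(n-M-1)/n_0\rfloor$ and take the vectors of lemma \ref{walk}. We work in $\RR^{1+sn_0}\times\RR^M\subset\RR^n$. Denote by $(u_k)$ the canonical basis of $\RR^M$, indexed modulo $M$, and by $\mathbf 1$ the sum of its elements.

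{\bf Step 1.} \textit{Subgradients and directions.}

Put $p_{M-1}=0$ and $d_{M-1}=(0,\mathbf 1)$. For $M\leq k\leq N$, put
\[
p_k=(w_k,u_k),\qquad d_k=\big(-w_k,\ (M+1)\mathbf 1-3\Lambda u_{k-1}\big).
\]
The large components cancel in $p_k+d_k$, and
\begin{equation}\label{smalljump}
|p_k+d_k|\leq\lambda:=(M+2)\sqrt M,\qquad M-1\leq k\leq N.
\end{equation}
We claim that
\begin{align}
\langle p_j-p_k,d_k\rangle&>0,\qquad M-1\leq k<j\leq N,\label{future}\\
\langle p_k-p_{k-1},d_k\rangle&>0,\qquad M\leq k\leq N.\label{past}
\end{align}
For $k=M-1$, the left side of \eqref{future} equals $1$. For $k\geq M$, it equals
\[
k-\langle w_j,w_k\rangle-3\Lambda\langle u_j,u_{k-1}\rangle,
\]
and item (ii) gives
\[
k-\langle w_j,w_k\rangle\geq\frac{k(j-k)}{j}\geq\frac12\min(k,j-k)>0.
\]
If $\langle u_j,u_{k-1}\rangle\neq0$, then $j-k\geq M-1$, and this lower bound is at least $(M-1)/2>3\Lambda$. This proves \eqref{future}.

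The left side of \eqref{past} equals $1$ for $k=M$. For $k>M$ it equals $3\Lambda-\langle w_k-w_{k-1},w_k\rangle$, which is positive by (iii).

{\bf Step 2.} \textit{The convex function.}

Consider the polygonal line that starts at $0$ and has successive edges $D_k=\ell_kd_k$ for $M-1\leq k\leq N$, where the $\ell_k$ are positive integers. The first condition in \eqref{cond} follows from \eqref{future}. The sum in the second condition is
\[
\ell_{k+1}\langle p_{k+1}-p_k,d_{k+1}\rangle+\sum_{k+1<i\leq j}\ell_i\langle p_i-p_k,d_i\rangle.
\]
By \eqref{past}, all these sums are non-negative if $\ell_N,\ell_{N-1},\dots,\ell_{M-1}$ are chosen large enough, in this order. Lemma \ref{interp} then gives a convex function $f$ with subgradient $p_k$ along the edge $D_k$. Let $T$ be the corresponding Brenier contraction. Since $p_{M-1}=0$, we have $T(0)=0$.

{\bf Step 3.} \textit{The measure.}

If $y$ and $y+d_k$ lie on the edge $D_k$, then \eqref{prox} gives
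\[
T(y+d_k+p_k)=y+d_k.
\]
We can therefore travel along the whole polygonal line by a chain, with $\ell_k$ steps on the edge $D_k$. By \eqref{smalljump}, its jumps have norm at most $\lambda$. Its last displacement is $p_N$.

We close the chain as follows. From the current point $y$, jump towards $0$ by the distance $\min(\lambda,|y|)$ and apply $T$. Since $T$ is $1$-Lipschitz and fixes $0$, the new point has norm at most $(|y|-\lambda)_+$. So we return to $0$ after finitely many steps.

Let $y_0,x_1,\dots,x_R,y_R$ be this closed chain and let $\mu=\frac1R\sum_k\delta_{x_k}$. Because $y_R=y_0$, the measure $\frac1R\sum_k\delta_{(x_k,y_{k-1})}$ is a coupling of $\mu$ and $T\#\mu$. Thus $W_\infty(\mu,T\#\mu)\leq\lambda$, whereas
\[
\|\id-T\|_{L^\infty(\mu)}\geq|p_N|\geq\sqrt N\geq(1+1/M)^{s/2}.
\]
The numbers $M$, $n_0$ and $\lambda$ are absolute constants. Rescaling the space by $1/\lambda$ completes the proof.
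\end{proof}

\subsection{Proof of theorem \ref{lowerplan}}

Here we turn a long self-contracted curve into an orbit of $T$. For gradient flows, a general realization theorem of this kind is due to Durand-Cartagena and Lemenant \cite{DL}.

\begin{proof}
Let $m=\lfloor(n-1)/2\rfloor$. We work in $\RR\times\mathbb C^m\subset\RR^n$. It is enough to prove the statement with $K=2^{m-3}$, which is at least $2^{n/2-4}$.

{\bf Step 1.} \textit{The curve.}

For $t\in[0,1]$, put
\[
z(t)=\Big(t,\ \big(\sqrt3\,2^{l-1}\omega_l^{-1}e^{i\omega_lt}\big)_{1\leq l\leq m}\Big).
\]
Then $|z'|=2^m$ and $\langle z'(t),z(t+s)-z(t)\rangle=sS_m(s)$, where
\[
S_0=1,\qquad S_l(s)=S_{l-1}(s)+3\cdot4^{l-1}\,\frac{\sin\omega_ls}{\omega_ls}.
\]
We choose the frequencies successively so that each $S_l$ is positive on $[0,1]$. Since $S_{l-1}(0)=4^{l-1}$, we have $S_{l-1}>\frac3\pi4^{l-1}$ on some interval $[0,\eta]$. There $S_l>0$ for any $\omega_l$, because $\sin x/x\geq-1/\pi$. On $[\eta,1]$ it suffices to take $\omega_l$ large. We also take the frequencies large enough that $|z(1)-z(0)|\leq2$.

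Let $z_k=z(k/N)$ and $D_k=z_k-z_{k-1}$, and let $\zeta$ be the piecewise affine curve with $\zeta(k/N)=z_k$. As $N\to\infty$, we have $ND_k-z'(t)\to0$ uniformly over $k$ and $t$ with $|t-k/N|\leq2/N$. For $k<j$ this gives
\[
\langle ND_k,z_j-z_k\rangle\geq\frac{j-k}{N}\Big(\min_{[0,1]}S_m-o(1)\Big).
\]
We may therefore fix $N$ so that $\langle D_k,z_j-z_k\rangle>0$ for all $k<j$, and so that
\begin{equation}\label{local}
|\zeta(t)-\zeta(s)|\geq2^{m-1}|t-s|\qquad\text{whenever }|t-s|\leq1/N.
\end{equation}

{\bf Step 2.} \textit{The measures.}

Let $\ell$ be a positive integer and $p_k=-\ell^{-k}D_k$. The two quantities in \eqref{cond} are
\[
\ell^{-k}|D_k|^2-\ell^{-j}\langle D_j,D_k\rangle\qquad\text{and}\qquad\ell^{-k}\langle D_k,z_j-z_k\rangle-\sum_{k<i\leq j}\ell^{-i}|D_i|^2.
\]
Take $\ell$ so large that they are all positive and that $\lambda:=\max_k|p_k|\leq1/(2KN)$. Let $T$ be the Brenier contraction given by lemma \ref{interp}.

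Cut the edge $D_k$ into $\ell^k$ equal pieces, and list all the resulting points in order as $y_0,\dots,y_R$. By \eqref{prox}, $T(y_{r-1})=y_r$. Let $\mu$ be uniform on $y_0,\dots,y_{R-1}$, so that $\nu$ is uniform on $y_1,\dots,y_R$.

{\bf Step 3.} \textit{The costs.}

Put $\alpha(r)=r$ and $\beta(r)=8K(r-\lambda)_+$. Sending $y_0$ to $y_R$ and fixing the other points gives $\cT_\alpha\leq2/R$. The map $T$ gives $\cT_\beta=0$.

Let $x=\zeta(s)$ and $y=\zeta(t)$. Their first coordinates are $s$ and $t$, so $|t-s|\leq|x-y|$. If $|x-y|\leq1/N$, then $\alpha(|x-y|/K)\geq4|t-s|$ by \eqref{local}. Otherwise $|x-y|/K\geq2\lambda$, and $\beta(|x-y|/K)\geq4|x-y|\geq4|t-s|$.

The means of the first coordinate under $\mu$ and $\nu$ differ by $1/R$. Hence every coupling $\pi$ satisfies
\[
\int(\alpha+\beta)\Big(\frac{|x-y|}K\Big)\,d\pi\geq\frac4R>\cT_\alpha+\cT_\beta.\qedhere
\]
\end{proof}

\section{Weak transport and regular examples}
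\subsection{Weak transport in the plane}

The equality $\tbar_\theta=\cT_\theta$ in Shu's theorem has no approximate counterpart valid for all costs and all Brenier contractions.

\begin{Pro}\label{weak}
For every $L\geq1$, there are a Brenier contraction $T$ of $\RR^2$ and a probability measure $\mu$ with three atoms such that $\nu=T\#\mu$ satisfies, for all $p\geq1$,
\[
\cT_p(\mu,\nu)\geq\frac1{1+L^2},\qquad\tbar_p(\nu|\mu)\leq\Big(\frac3L\Big)^p.
\]
In particular, the ratio $\cT_p/\tbar_p$ is unbounded for each $p>2$.
\end{Pro}

\begin{proof}
Take $f(y)=\max(y_2,|y_1|/L)$, and put
\[
b=(0,1),\qquad a_\pm=(\pm L,1),\qquad b_\pm=(\pm(L+1/L),1).
\]
By \eqref{prox}, $T(b)=0$ and $T(b_\pm)=a_\pm$. With $\epsilon=1/(1+L^2)$, let
\[
\mu=\epsilon\delta_b+\frac{1-\epsilon}2(\delta_{b_+}+\delta_{b_-}).
\]
The atom of $\nu$ at $0$ has mass $\epsilon$ and lies at distance $1$ from the support of $\mu$. This gives the first inequality.

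Now send $b$ to $\frac12(\delta_{a_+}+\delta_{a_-})$, and send $b_\pm$ to $(1-L^{-2})\delta_{a_\pm}+L^{-2}\delta_0$. Since $(1-\epsilon)L^{-2}=\epsilon$, this kernel carries $\mu$ to $\nu$. The first barycenter is $b$ itself. The other two lie at distance $|(2/L,1/L^2)|\leq3/L$ from $b_\pm$.
\end{proof}

\subsection{Smooth examples}

Our examples can be made to satisfy every assumption of Shu's theorem except the eigenvector condition.

\begin{Pro}\label{smooth}
Theorem \ref{lowerplan} and the last assertion of proposition \ref{weak} remain true if finite support is replaced by the following requirements: $f$ is smooth and strongly convex, and $\nu$ is supported on a closed ball, where it has a smooth positive density. Under the same requirements, for every large $n$ there is an example with $\|\id-T\|_{L^p(\mu)}>\frac12e^{cn}W_p(\mu,\nu)$ for some finite $p$ depending on $n$.
\end{Pro}

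\begin{proof}
In each example, $f$ is a maximum of finitely many affine functions and $\mu$ is finitely supported. Let $f_j$ be a mollification of $f$ at scale $1/j$, plus $|y|^2/j$. Then $f_j\to f$ locally uniformly, so the corresponding maps $T_j$ converge pointwise to $T$. Their inverses $\id+\nabla f_j$ are smooth diffeomorphisms, uniformly bounded on bounded sets.

Fix a ball whose interior contains the support of $\nu$. For large $j$, choose $\nu_j$ with a smooth positive density on this ball, and put $\mu_j=T_j^{-1}\#\nu_j$. If $\nu_j$ is close enough to $T_j\#\mu$, the couplings $(\id,T_j)\#\mu_j$ converge weakly to $(\id,T)\#\mu$, and their supports stay in a fixed compact set. Their costs converge, and $\mu_j\to\mu$, $\nu_j\to\nu$ in $W_p$ for all finite $p$. So $\cT_\theta(\mu_j,\nu_j)\to\cT_\theta(\mu,\nu)$ for every cost function. By gluing couplings and Jensen's inequality,
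\[
\tbar_p(\nu_j|\mu_j)^{1/p}\leq W_p(\mu_j,\mu)+\tbar_p(\nu|\mu)^{1/p}+W_p(\nu,\nu_j).
\]
The required strict inequalities therefore hold for large $j$. For the last assertion, start from theorem \ref{lowerinf} and first choose $p$ with $\|\id-T\|_{L^p(\mu)}>\frac12e^{cn}$.
\end{proof}

\begin{Rem}
It is suggested in \cite{Shu} that (SA) may be superfluous. For the implication from Property $\mathcal F$ to $\tbar_\theta=\cT_\theta$, it cannot simply be dropped. In proposition \ref{weak}, use $f_j=f+|y|^2/j$ without mollification. This function is strictly convex and its Hessian is almost everywhere a multiple of the identity, so it has Property $\mathcal F$. Choose $\nu_j\to\nu$ with positive densities on a ball, concentrated near $0$ and $a_\pm$ in the open regions where $\nabla f=(0,1)$ and $\nabla f=(\pm1/L,0)$ respectively. The measures $\mu_j=(\id+\nabla f_j)\#\nu_j$ are absolutely continuous and converge to $\mu$. For $p>2$, taking $L$ and then $j$ large gives $\tbar_p(\nu_j|\mu_j)<\cT_p(\mu_j,\nu_j)$.
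\end{Rem}

\section{Applications}
\subsection{Approximate additivity in the cost}

Let $\mu,\nu\in\cP_2(\RR^n)$ satisfy $\tbar_2(\nu|\mu)=\cT_2(\mu,\nu)$. By the theorem of Gozlan and Juillet, $\nu$ is the image of $\mu$ under a Brenier contraction. By Caffarelli's contraction theorem \cite{Caf}, this covers the case where $\mu$ is the standard Gaussian measure and $\nu$ has a log-concave density with respect to $\mu$.

If $\theta=\theta_1+\dots+\theta_m$ is a sum of cost functions, then adding the inequalities \eqref{main} gives
\[
\cT_{\theta(\cdot/K_n)}(\mu,\nu)\leq\sum_{i=1}^m\cT_{\theta_i}(\mu,\nu)\leq\cT_\theta(\mu,\nu).
\]
The factor does not depend on $m$. Theorem \ref{lowerplan} shows that, over all pairs with $\tbar_2=\cT_2$, it must be exponential in $n$ already for $m=2$.

\subsection{Links with the proximal point algorithm}

A chain is a run of the proximal point algorithm $y_k=T(y_{k-1}+h_k)$ with errors $h_k$, and $v_k\in\partial f(y_k)$ is its residual. Start at a minimizer of $f$ and assume that $|h_k|\leq\lambda$ for all $k$. Lemma \ref{supjumps} gives
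\[
\sup_k|v_k|\leq400\,n\,e^{3n}\lambda,
\]
for every closed proper convex $f$ on $\RR^n$ and any number of steps. The chain built for theorem \ref{lowerinf} starts at a minimizer and reaches a residual of at least $e^{cn}\lambda$. The worst amplification of bounded errors is thus $e^{\Theta(n)}$.

\end{document}
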